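# Decision Region Approximation by a Single Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation of decision regions in $[-1,1]^n$, for fixed $n\ge2$, by neural networks with one hidden layer and unrestricted weights. For every sigmoidal activation, any two disjoint compact sets are separated by a network with at most $c\int h^{-n}$ nodes. Here $h(x)$ is the distance from $x$ to the farther of the two sets, and $c$ depends only on $n$ and the activation. Consequently $m$ nodes approximate a region bounded by finitely many compact smooth hypersurfaces with misclassified volume $O(m^{-1/(n-1)})$. For regions with a nondegenerate $C^s$ defining function, $s>1$, the degree of approximation is exactly $s/(n-1)$ for logistic nodes, $\min\{s/(n-1),2\}$ for ReLU nodes and, when $n\ge3$, $\min\{s/(n-1),1\}$ for threshold nodes. Polynomials of a given total degree attain at most $s/n$ in terms of the number of their coefficients.

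**Keywords:** Degree of approximation; Decision region; Single hidden layer; Spatial adaptivity; Partial colouring.

## 1 Introduction

A classifier divides a sample space $X\subset\mathbb R^n$ into a decision region and its complement. A neural network does this through the sign of its output. With one hidden layer of $m$ nodes and activation $\sigma$, the output is

$$F(x)=\sum_{i=1}^m c_i\,\sigma(w_i^\top x-b_i),\tag{1.1}$$

and the decision region is the *positive domain* $\{x\in X:F(x)\ge0\}$. We ask how many nodes are needed to match a given region.

Blackmore, Williamson and Mareels [6] formulated this as a degree of approximation problem, with error measured by the misclassified volume. For regions with piecewise smooth boundary they obtained error $O(d^{-r})$ for every $r<1$. They used either polynomials of degree $d$, or networks with two hidden layers and an arbitrary continuous sigmoid. Both have $m\asymp d^n$ parameters, so the exponent in terms of $m$ approaches $1/n$. They asked which conditions on a region give a better degree of approximation, and noted that lower bounds are needed to compare the two kinds of approximant.

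Much is now known about approximating *functions* by (1.1). A function of smoothness $s$ in $n$ variables can be approximated at rate $m^{-s/n}$, for all $s$ with smooth nonpolynomial activations and for a range of $s$ with piecewise polynomial ones [16, 18, 14, 9]. Matoušek [15], Bach [2] and Siegel [24] obtained sharp uniform estimates from discrepancy theory.

A decision boundary, however, has dimension $n-1$. Dyadic decision trees exploit this and attain the exponent $1/(n-1)$ [23]. Petersen and Voigtlaender [17] showed that deep ReLU networks attain $s/(n-1)$ for boundaries of smoothness $s$; see also [10, 11]. These methods concentrate localised building blocks near the boundary. A single hidden layer has no obvious substitute, because a node that acts near one part of the boundary also acts along a whole hyperplane. Chui, Li and Mhaskar [7] proved a precise form of this limitation for threshold nodes. The difficulty does not arise for convex regions or for the region under a single graph. For general regions we know of no earlier result for one hidden layer that reaches the exponent $s/(n-1)$.

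In this paper we show that, for classification in fixed dimension, one hidden layer is spatially adaptive after all. Our main result, Theorem 4.3, says that the number of nodes needed to separate two sets is at most a constant times the size of a mesh graded to the local gap between them. It holds for every sigmoid, assumes no regularity of the sets, and contains no logarithmic factor. The proof rests on Theorem 4.2, which approximates a function by $O(N)$ nodes with a separate accuracy on each of $N$ arbitrary balls. We use the repeated partial colouring of [15, 24]. The new step is to preserve exactly, for each ball, both the value at its centre and the weight of the hyperplanes that pass near it. The error on a small ball then depends only on the hyperplanes that cut that ball.

Section 2 states the problem, and Section 3 constructs the discriminant functions to be approximated. Section 4 proves the main result. Section 5 obtains higher rates for smooth boundaries by a separate argument. Section 6 gives lower bounds, which identify the degree of approximation for the standard activations and settle the comparison with polynomials raised in [6]. Section 7 lists what remains open.

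## 2 Measuring Error and Complexity

### 2.1 Networks and the Approximation Problem

Throughout, $n\ge2$ and $X=[-1,1]^n$. We write $x(i)$ for a component of $x$, $\|x\|$ for its Euclidean norm and $B(x,r)$ for a closed ball. The letter $c$ denotes a positive constant whose value may change. Its dependence is shown in statements, as in $c(n,\sigma)$, and suppressed in proofs.

A function $\sigma$ is *sigmoidal* if it is bounded and Borel, and tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Examples are the logistic function $1/(1+e^{-t})$ and the threshold function $H=1_{[0,\infty)}$. For integers $p\ge0$ put $\sigma_p(t)=t^pH(t)$, so that $\sigma_0=H$ and $\sigma_1$ is the ReLU. Results for sigmoidal functions also hold, with twice as many nodes, whenever $\sigma(t+1)-\sigma(t)$ is sigmoidal. This includes the ReLU.

Let $\mathcal N_m(\sigma)$ be the set of functions (1.1) with arbitrary real parameters. As in [6], put $V(D,\Sigma)=\operatorname{vol}(D\triangle\Sigma)$.

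**Definition 2.1** *For measurable $D\subset X$ let*

$$E_m(D,\sigma)=\inf_{F\in\mathcal N_m(\sigma)}V\big(D,\{x\in X:F(x)\ge0\}\big).$$

*The* degree of approximation *of a class $\mathcal D$ is the supremum of all $R$ such that $\sup_{D\in\mathcal D}E_m(D,\sigma)=O(m^{-R})$.*

### 2.2 Classes of Decision Regions

Boundaries are taken relative to $X$. The volume of the $t$ corridor around $\partial D$ is

$$\Phi_D(t)=\operatorname{vol}\{x\in X:\operatorname{dist}(x,\partial D)\le t\}.$$

By $C^s$ we mean the functions with bounded derivatives up to order $\lceil s\rceil-1$, those of the highest order being Hölder continuous with exponent $s+1-\lceil s\rceil$.

**Definition 2.2** *The class $\mathcal D^1(\Lambda)$ consists of the closed sets $D\subset X$ with $\Phi_D(t)\le\Lambda t$ for all $t>0$. For $s>1$, the class $\mathcal D^s(\Lambda)$ consists of the sets $\{x\in X:f(x)\ge0\}$ for which*

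$$\|f\|_{C^s([-2,2]^n)}\le\Lambda,\qquad |f|+\|\nabla f\|\ge1\ \text{ on }X.$$

Regions in $\mathcal D^1(\Lambda)$ may have edges, corners and cusps. Neither definition requires the region to be connected, convex, or bounded by a single graph.

### 2.3 Relating Corridors to Meshes

**Definition 2.3** *For disjoint nonempty compact sets $A_+,A_-\subset X$, put*

$$h(x)=\max\{\operatorname{dist}(x,A_+),\operatorname{dist}(x,A_-)\},\qquad \mathcal M(A_+,A_-)=\int_X h(x)^{-n}\,dx.$$

*We call $\mathcal M(A_+,A_-)$ the* mesh number *of the pair.*

The function $h$ is positive and has Lipschitz constant $1$. It is the analogue of the local feature size in mesh generation [22], where such an integral counts the cells of a graded mesh.

**Lemma 2.4** *Let $A_+$ and $A_-$ consist of the points of $D$ and of $X\setminus D$, respectively, at distance at least $\delta>0$ from $\partial D$. If both are nonempty, then*

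$$\mathcal M(A_+,A_-)\le n\int_\delta^\infty\Phi_D(t)\,t^{-n-1}\,dt.$$

**Proof** Every segment from $D$ to $X\setminus D$ meets $\partial D$. Hence $h(x)\ge\operatorname{dist}(x,\partial D)$ on $X$. For the same reason $\operatorname{dist}(A_+,A_-)\ge2\delta$, so $h\ge\delta$. Now integrate the identity $h^{-n}=n\int_h^\infty t^{-n-1}dt$ over $X$. ∎

## 3 Construction of Discriminants

For real $g\in C_c^\infty(\mathbb R^n)$ define

$$|g|_*^2=\int\|\xi\|^{n+1}|\hat g(\xi)|^2\,d\xi .$$

Let $\Theta=S^{n-1}\times[-\sqrt n,\sqrt n]$. Give it the measure $d\theta=dw\,db$, where $dw$ is the uniform probability measure. For $\theta=(w,b)$ write $\phi_x(\theta)=H(w^\top x-b)$. The following representation is standard [12, 14].

**Lemma 3.1** *For real $g\in C_c^\infty(\mathbb R^n)$ there are $g_0\in\mathbb R$ and $a\in L^2(\Theta)$, with $\|a\|_2\le c(n)|g|_*$, such that*

$$g(x)=g_0+\int_\Theta a(\theta)\phi_x(\theta)\,d\theta\qquad(x\in X).$$

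**Proof** Fourier inversion in polar coordinates gives $g(x)=\int g_w(w^\top x)\,dw$, where

$$g_w(t)=c\int_{\mathbb R}\hat g(\rho w)|\rho|^{n-1}e^{i\rho t}\,d\rho$$

is real and smooth. Take $a(w,b)=g_w'(b)$ and $g_0=\int g_w(-\sqrt n)\,dw$. By Plancherel's theorem,

$$\|a\|_2^2\le c\iint|\hat g(\rho w)|^2\rho^{2n}\,d\rho\,dw=c|g|_*^2.\qquad∎$$

Fix a smooth $\psi\ge0$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. Given balls $B(x_j,r_j)$ and labels $y_j=\pm1$, put

$$g(x)=\sum_{j=1}^N y_j\sqrt{r_j}\;\psi\Big(\frac{x-x_j}{r_j}\Big).\tag{3.1}$$

The factor $\sqrt{r_j}$ gives every term the same seminorm. We are free to choose it because only the sign of $g$ matters.

**Lemma 3.2** *If no point lies in more than $10^n$ of the balls $B(x_j,2r_j)$, then (3.1) satisfies $|g|_*^2\le c(n)N$.*

**Proof** By scaling, each term has seminorm $|\psi|_*$. Up to a constant factor, $|g|_*^2$ equals

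$$\int\|\nabla^lg\|^2\quad(n=2l-1),\qquad\text{or}\qquad\iint\frac{\|\nabla^lg(x)-\nabla^lg(z)\|^2}{\|x-z\|^{n+1}}\,dx\,dz\quad(n=2l).$$

At each point of integration at most $2\cdot10^n$ terms of (3.1) contribute. The Cauchy–Schwarz inequality gives $|g|_*^2\le2\cdot10^nN|\psi|_*^2$. ∎

**Lemma 3.3** *Let $A_\pm$ be as in Definition 2.3. There are $N\le c(n)\mathcal M(A_+,A_-)$ balls $B(x_j,r_j)$, centred in $A_+\cup A_-$ and covering it, such that*

1. *no point lies in more than $10^n$ of the balls $B(x_j,2r_j)$;*
2. *no ball $B(x_j,2r_j)$ meets both $A_+$ and $A_-$.*

**Proof** Choose a maximal set of points $x_j\in A_+\cup A_-$ for which the balls $B(x_j,h_j/20)$ are disjoint, where $h_j=h(x_j)$. It is finite because $h$ is bounded away from zero. Put $r_j=h_j/8$.

If $x\in A_+\cup A_-$, maximality gives an index $j$ with

$$20\|x-x_j\|\le h(x)+h_j\le2h_j+\|x-x_j\|.$$

Thus $x\in B(x_j,r_j)$. Property 2 holds because $h_j$ is the distance from $x_j$ to the other set.

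If $x\in B(x_j,2r_j)$, then $\frac45h(x)\le h_j\le\frac43h(x)$. The corresponding disjoint balls therefore have radii at least $h(x)/25$ and lie in $B(x,\frac25h(x))$. Comparing volumes proves property 1.

Finally $h_j\le2\sqrt n$, so $X\cap B(x_j,h_j/20)$ has volume at least $h_j^n/c$. On this set $h\le2h_j$. Each of these disjoint sets thus contributes at least $1/c$ to the mesh number. ∎

Smooth boundaries call for a different discriminant, each term of which has limited smoothness in only $n-1$ variables. Write $x^{(j)}$ for $x$ with its $j$-th component removed.

**Lemma 3.4** *Let $s>1$ and $D\in\mathcal D^s(\Lambda)$. Then $D$ is the positive domain of a function $g$ with the following properties. All constants depend only on $n,s,\Lambda$.*

1. *$g$ is a sum of at most $c$ products $u(x(j))\,v(x^{(j)})$, where $j$ depends on the term. The factors are supported in $[-2,2]$ and $[-2,2]^{n-1}$. They satisfy $\|v\|_{C^s}\le c$, and $|u^{(l)}|\le c_l$ for every $l$.*
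2. *If a random function $F$ satisfies $\mathbb E|F(x)-g(x)|^2\le\varepsilon^2$ for all $x\in X$, then some realisation satisfies*

$$\operatorname{vol}\{x\in X:|F(x)-g(x)|\ge|g(x)|\}\le c\varepsilon.\tag{3.2}$$

The set in (3.2) contains every point that $F$ misclassifies.

**Proof**

1\. Let $f$ define $D$. Take $z\in X$ and a small $\eta\in(0,\frac12)$. If $|f(z)|\ge\eta$, then $f$ has constant sign and $|f|\ge\eta/2$ on a small cube about $z$. Let $\ell_z=\pm1$ be this sign.

If $|f(z)|<\eta$, then for some $j$ we have $|\partial_jf|\ge1/(4\sqrt n)$ on a cube about $z$ whose size is independent of $z$ and $\eta$. Fix $\eta$ sufficiently small. The implicit function theorem then gives a smaller cube about $z$ and a function

$$\ell_z(x)=\pm\big(x(j)-\gamma(x^{(j)})\big),\qquad\|\gamma\|_{C^s}\le c,$$

such that $f$ equals $\ell_z$ times a factor between $1/c$ and $c$ on that cube.

In both cases $\ell_z$ has the sign of $f$, and $|\ell_z|\ge|f|/c$, on a cube whose side is at most $1$ and depends only on $n,s,\Lambda$. Cover $X$ by at most $c$ of the concentric cubes of half that side. For each, take a product $\chi_z$ of nonnegative smooth functions of one variable that equals $1$ on the smaller cube and is supported inside the larger one. Then $g=\sum\chi_z\ell_z$ has the stated form. On $X$ it has the sign of $f$ and satisfies $|g|\ge|f|/c$.

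2\. On each cube either $|f|\ge\eta/2$ or $|\partial_jf|\ge1/c$. Hence $\operatorname{vol}\{x\in X:|g|\le t\}\le ct$. By Chebyshev's inequality, the expected volume in (3.2) is at most

$$\int_X\min\{1,\varepsilon^2/g^2\}\le\int_0^1c\,\varepsilon\,\tau^{-1/2}\,d\tau=2c\varepsilon.\qquad∎$$

## 4 General Decision Regions

We use three known facts. For a subspace $L\subset\mathbb R^M$, let $G_L$ be a standard Gaussian vector in $L$. Write $G$ when $L=\mathbb R^M$.

**Theorem 4.1**

1. *For all $\theta_1,\dots,\theta_M\in\Theta$ and $\beta\in\mathbb R^M$,*
$$\mathbb E\sup_x\Big|\sum_iG(i)\beta(i)\phi_x(\theta_i)\Big|\le c(n)\|\beta\|.$$
2. (Royen [21]) *If $K_1,\dots,K_N\subset L$ are closed, convex and symmetric about $0$, then $\mathbb P(G_L\in\bigcap_jK_j)\ge\prod_j\mathbb P(G_L\in K_j)$.*
3. (Rothvoss [20]) *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $L\subset\mathbb R^M$ have codimension at most $\kappa M$. Let $K\subset L$ be closed, convex and symmetric, with $\mathbb P(G_L\in K)\ge e^{-\kappa M}$. Then some point of $K\cap[-1,1]^M$ has at least $\kappa M$ components equal to $\pm1$.*

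Part 1 is Dudley's entropy bound for a class of VC dimension at most $n+1$ [26, Chapter 8], applied with the probability weights $\beta(i)^2/\|\beta\|^2$.

**Theorem 4.2** *Let $\sigma$ be sigmoidal, let $g\in C_c^\infty(\mathbb R^n)$ be real, and let $B(x_j,r_j)$, $1\le j\le N$, be any balls with $x_j\in X$ and $r_j>0$. There is an $F\in\mathcal N_m(\sigma)$, with $m\le cN$, such that for every $j$*

$$|F(x)-g(x)|\le c(n,\sigma)\,|g|_*\sqrt{\frac{r_j}{N}}\qquad\big(x\in X\cap B(x_j,r_j)\big).$$

For equal balls covering $X$ this is the known uniform rate $m^{-\frac12-\frac1{2n}}$ [24]. Here the balls may have any positions and any radii.

**Proof** Take $g_0$ and $a$ from Lemma 3.1. If $a=0$ then $g$ is constant on $X$ and there is nothing to prove. Otherwise we scale so that $\|a\|_2=1$, and seek an error of at most $c\sqrt{r_j/N}$.

For a probability measure $\nu$ on $\{a\ne0\}$ put

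$$F_\nu(x)=g_0+\int\frac{\phi_x}{a}\,d\nu .$$

The probability measure $\mu=a^2d\theta$ gives $F_\mu=g$ on $X$. Define

$$\Theta_j=\{(w,b)\in\Theta:|w^\top x_j-b|\le2r_j\},\qquad e_j=a^{-2}1_{\Theta_j}.$$

Then $\int e_j\,d\mu\le4r_j$. Also, if $x\in B(x_j,r_j)$, then $\phi_x=\phi_{x_j}$ outside $\Theta_j$.

*Step 1: a very large network.* Let $\nu_0$ be the empirical measure of $M_0$ independent samples from $\mu$. Since $\int a^{-2}d\mu\le2\sqrt n$, symmetrisation and Theorem 4.1(1) give

$$\mathbb E\sup_X|F_{\nu_0}-g|\le cM_0^{-1/2}.$$

By this and the law of large numbers, we can choose $M_0\ge N$ and a sample such that, for every $j$,

$$\sup_X|F_{\nu_0}-g|\le\sqrt{r_j/N},\qquad\int e_j\,d\nu_0\le5r_j.\tag{4.1}$$

Because $\mu$ has a density, we may also assume that the samples are distinct and that no $n+1$ of their hyperplanes $w^\top x=b$ have a common point.

*Step 2: removing a fixed proportion of the nodes.* Suppose $\nu=\sum q_i\delta_{\theta_i}$ is a probability measure with $M>6N/\kappa$ atoms, and that $\int e_j\,d\nu\le5r_j$ for every $j$. Let $I=\{i:q_i\le2/M\}$. Then $|I|\ge M/2$, so $\kappa|I|>3N$.

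Let $L\subset\mathbb R^I$ consist of the vectors $\chi$ satisfying

$$\sum_{i\in I}\chi(i)q_i=0,\qquad\sum_{i\in I}\chi(i)q_i\,e_j(\theta_i)=0,\qquad\sum_{i\in I}\chi(i)q_i\frac{\phi_{x_j}(\theta_i)}{a(\theta_i)}=0\tag{4.2}$$

for all $j$. Its codimension is at most $2N+1\le\kappa|I|$. Define seminorms

$$\|\chi\|_j=\sup_{x\in B(x_j,r_j)}\Big|\sum_{i\in I}\chi(i)q_i\frac{\phi_x(\theta_i)-\phi_{x_j}(\theta_i)}{a(\theta_i)}\Big|.$$

Only atoms in $\Theta_j$ contribute to $\|\chi\|_j$, and their coefficients satisfy

$$\sum_{i\in I,\ \theta_i\in\Theta_j}\frac{q_i^2}{a(\theta_i)^2}\le\frac2M\int e_j\,d\nu\le\frac{10r_j}M.$$

Theorem 4.1(1) therefore gives $\mathbb E\|G\|_j\le c_1\sqrt{r_j/M}$, with $c_1=c_1(n)$. Since $G$ is the sum of $G_L$ and an independent centred vector, Jensen's inequality gives the same bound for $\mathbb E\|G_L\|_j$.

By Markov's inequality, $G_L$ lies in the symmetric convex set

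$$K_j=\{\chi\in L:\|\chi\|_j\le2c_1\sqrt{r_j/M}\}$$

with probability at least $\frac12$. By Theorem 4.1(2), it lies in $\bigcap_jK_j$ with probability at least $2^{-N}\ge e^{-\kappa|I|}$. Theorem 4.1(3) now supplies a vector $\chi\in\bigcap_jK_j\cap[-1,1]^I$ with at least $\kappa|I|$ components equal to $\pm1$. After changing its sign if necessary, at least $\kappa M/4$ components equal $-1$.

Replace $q_i$ by $(1+\chi(i))q_i$ for $i\in I$, and call the result $\nu'$. By (4.2), $\nu'$ is a probability measure and $\int e_j\,d\nu'=\int e_j\,d\nu$. It has at most $(1-\kappa/4)M$ atoms. Every altered mass is at most $4/M\le1/N$. Also $F_{\nu'}(x_j)=F_\nu(x_j)$ by (4.2), so

$$|F_{\nu'}-F_\nu|\le2c_1\sqrt{r_j/M}\quad\text{on }B(x_j,r_j).\tag{4.3}$$

*Step 3: iteration.* Starting from $\nu_0$, repeat Step 2 until at most $6N/\kappa$ atoms remain. The values of $M$ in (4.3) decrease geometrically and all exceed $6N/\kappa$. Summing (4.3) and using (4.1), we obtain a measure $\nu$ with

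$$|F_\nu-g|\le c\sqrt{r_j/N}\quad\text{on }X\cap B(x_j,r_j).$$

Write $F_\nu(x)=g_0+\sum_i\alpha_iH(w_i^\top x-b_i)$, where $\alpha_i=q_i/a(\theta_i)$. All masses are at most $1/N$, so

$$\alpha_i^2=q_i\cdot q_ie_j(\theta_i)\le5r_j/N\qquad\text{whenever }\theta_i\in\Theta_j.\tag{4.4}$$

*Step 4: changing the activation.* The remaining hyperplanes are among those of Step 1. By compactness there is a $\tau$ with $0<\tau\le\min_jr_j$ such that each $x\in X$ satisfies $|w_i^\top x-b_i|\le\tau$ for at most $n$ indices $i$. If $x\in B(x_j,r_j)$, these indices have $\theta_i\in\Theta_j$.

Replace $H(t)$ by $\sigma(\lambda t)$. By (4.4), those indices change the output at $x$ by at most $n(1+\sup|\sigma|)\sqrt{5r_j/N}$. The change due to all other indices tends to zero uniformly as $\lambda\to\infty$. One further node, with $w=0$, provides $g_0$. ∎

The error in Theorem 4.2 has the same dependence on $r_j$ as the terms of (3.1). This gives the main result.

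**Theorem 4.3** *Let $\sigma$ be sigmoidal.*

1. *For any disjoint nonempty compact sets $A_+,A_-\subset X$, there is an $F\in\mathcal N_m(\sigma)$ with $F>0$ on $A_+$, $F<0$ on $A_-$, and*
$$m\le c(n,\sigma)\,\mathcal M(A_+,A_-).$$
2. *Let $B(x_j,2r_j)\subset X$, $1\le j\le N$, be disjoint balls of arbitrary positive radii, with labels $y_j=\pm1$. There is an $F\in\mathcal N_m(\sigma)$, with $m\le c(n,\sigma)N$, such that $y_jF>0$ throughout $B(x_j,r_j)$ for every $j$.*

**Proof** For part 1, take the balls of Lemma 3.3 and label each by the set containing its centre. For part 2, take the given balls. Define $g$ by (3.1), so that $|g|_*\le c\sqrt N$ by Lemma 3.2.

Each point $x$ to be classified lies in some $B(x_j,r_j)$ that carries its label. No term of the opposite sign is nonzero at $x$. Hence $y_jg(x)\ge\sqrt{r_j}$.

Apply Theorem 4.2 with every ball listed $k$ times. This uses at most $ckN$ nodes, and the error on the $j$-th ball is at most $c\sqrt{r_j/k}$. A constant $k=k(n,\sigma)$ makes the error smaller than $\sqrt{r_j}$. ∎

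Part 2 extends to whole balls the classical fact that $O(N)$ threshold nodes can label $N$ points arbitrarily [5]. The linear dependence in both parts is sharp. For instance, $N$ equally spaced points across $X$ on a line, labelled alternately, have mesh number $O(N)$. They require $N-1$ threshold nodes, since each node changes value at most once along the line.

**Corollary 4.4** *Let $\sigma$ be sigmoidal and let $D\subset X$ be measurable.*

1. *Suppose $\Phi_D(t)\le\Lambda t^{n-\alpha}$ for all $t>0$, where $0<\alpha<n$. For every $\delta>0$, some network with at most $1+c(n,\alpha,\sigma)\Lambda\delta^{-\alpha}$ nodes correctly classifies all points at distance at least $\delta$ from $\partial D$. In particular, for $D\in\mathcal D^1(\Lambda)$ and $m\ge2$,*
$$E_m(D,\sigma)\le c(n,\sigma)\,\Lambda^{\frac n{n-1}}\,m^{-\frac1{n-1}}.$$
2. *Suppose $\partial D$ has positive area and lies in a finite union of compact $C^1$ hypersurfaces, possibly with boundary. Then, for all sufficiently large $m$,*
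$$E_m(D,\sigma)\le c(n,\sigma)\operatorname{area}(\partial D)^{\frac n{n-1}}\,m^{-\frac1{n-1}}.$$
3. *Suppose $D$ has finite perimeter $P$ in the interior of $X$. For every integer $q\ge1$, some network with at most $1+c(n,\sigma)Pq^{n-1}\log(2q)$ nodes misclassifies a volume of at most $c(n)P/q$.*

**Proof** By Lemma 2.4 and Theorem 4.3, at most

$$1+c\int_\delta^\infty\Phi_D(t)t^{-n-1}dt\tag{4.5}$$

nodes suffice to classify all points at distance at least $\delta$ from $\partial D$. (If $A_+$ or $A_-$ is empty, use a constant.) The misclassified volume is then at most $\Phi_D(\delta)$. Part 1 follows.

In part 2, $\Phi_D(t)\le4t\operatorname{area}(\partial D)$ for small $t$; see [6, Lemma 2.5] or [8, 3.2.39]. So (4.5) is at most $c\operatorname{area}(\partial D)\delta^{1-n}$ for small $\delta$, and we choose $\delta$ to make this equal to $m$.

For part 3, divide $X$ into cubes of side $\delta=2/q$. Let $D'$ be the union of those in which $D$ has density at least $\frac12$. If $Q$ is one cube, or the union of two sharing a face, the $L^1$ Poincaré inequality gives

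$$\min\{\operatorname{vol}(Q\cap D),\operatorname{vol}(Q\setminus D)\}\le c\,\delta\operatorname{Per}(D;\operatorname{int}Q).$$

Applied to single cubes, this gives $V(D,D')\le cP\delta$. Applied to pairs, it shows that $\partial D'$ consists of $N_0\le cP\delta^{1-n}$ faces. Thus $\Phi_{D'}(t)\le cN_0\min\{t^n,1\}$ for $t\ge\delta$. Now apply (4.5) to $D'$. ∎

Part 2 raises the exponent of [6] from just under $1/n$ to $1/(n-1)$, and uses one hidden layer instead of two.

## 5 Smooth Decision Regions

In this section $k=n-1$ and $s>1$. Constants may depend on $n,s,\Lambda$ and $p$.

We write each product in Lemma 3.4 as a sum of ridge functions, and approximate these independently and without bias, so that the squared errors add. For $\gamma\in C^\infty[-1,1]$ put $T(\gamma)=\int_{-1}^1|\gamma^{(p+1)}|$. The first lemma is stratified sampling with a polynomial correction, as in [13, 25, 27].

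**Lemma 5.1** *For every integer $q\ge1$ there is a random $\sigma_p$ network $S$ in one variable, with at most $c(p)q$ nodes, such that on $[-1,1]$*

$$\mathbb ES(t)=\gamma(t),\qquad|S(t)-\gamma(t)|\le c(p)\,T(\gamma)\,q^{-(p+1)}.$$

**Proof** By Taylor's formula, $\gamma(t)$ is a polynomial of degree at most $p$ plus

$$\frac1{p!}\int_{-1}^1\sigma_p(t-b)\,\gamma^{(p+1)}(b)\,db.$$

The polynomial is represented exactly by $p+1$ nodes with $b<-1$.

Divide $[-1,1]$ into at most $2q$ closed intervals $J$ of length at most $2/q$, each with $T_J:=\int_J|\gamma^{(p+1)}|\le T(\gamma)/q$. Ignore those with $T_J=0$. In each of the others, take $p+1$ equally spaced points $b_l$, with Lagrange polynomials $L_l$. Draw $b\in J$ with density $|\gamma^{(p+1)}|/T_J$, and set $z=T_J\operatorname{sgn}\gamma^{(p+1)}(b)$. Replace the measure with density $\gamma^{(p+1)}$ on $J$ by

$$z\,\delta_b+\sum_l\Big(\int_JL_l\,\gamma^{(p+1)}-zL_l(b)\Big)\delta_{b_l}.$$

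The expectation of this measure is the original one. The two measures agree on polynomials of degree at most $p$, and both have total variation at most $cT_J$.

If $t\notin J$, then $\sigma_p(t-\cdot)$ is such a polynomial on $J$, so $J$ causes no error at $t$. At most two intervals contain $t$, and each causes an error of at most $cT_J(2/q)^p$. ∎

The next lemma is a stable ridge decomposition in the spirit of [18]. Its directions come from the pseudo-polar grid [1].

**Lemma 5.2** *Let $uv$ be one of the products in Lemma 3.4, let $d\ge2$ be an integer, and put $\beta=2/(2p+3)$. There are at most $cd^k$ real smooth functions $\gamma_i$ and vectors $w_i$, with $\|w_i\|_1=1$, such that*

$$\Big|uv-\sum_i\gamma_i(w_i^\top x)\Big|\le cd^{-s}\ \text{ on }X,\qquad\sum_iT(\gamma_i)^\beta\le c\sum_{M\le4d}M^{\beta(k(p+1)-s)}.$$

*The last sum runs over $M=1,2,4,\dots$.*

**Proof** Assume the product is $u(x(n))v(x')$, where $x'=x^{(n)}$. Regard $v$ as $2\pi$-periodic, and replace it by its de la Vallée Poussin mean $\sum_\xi v_\xi e^{i\xi^\top x'}$, where $\xi\in\mathbb Z^k$ and $\|\xi\|_\infty\le2d$. By Jackson's theorem this causes a uniform error of at most $cd^{-s}$. The $|v_\xi|$ are bounded by the moduli of the Fourier coefficients of $v$, so Jackson's theorem and Parseval's identity also give

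$$\sum_{\|\xi\|_\infty>M/2}|v_\xi|^2\le cM^{-2s}.\tag{5.1}$$

The term $v_0u(x(n))$ is already a ridge function with $T\le c$.

To each $\xi\ne0$ attach three data:

- the power of two $M$ with $M/2<\|\xi\|_\infty\le M$;
- the first index $j$ with $|\xi(j)|=\|\xi\|_\infty$;
- the vector $\nu=(\lfloor M\xi(l)/\xi(j)\rfloor)_{l\ne j}$.

Call a set of frequencies with the same data a *tube*. There are at most $cM^{k-1}$ tubes for each $M$. Within a tube, $\xi$ is determined by $\rho=\xi(j)$, because $|M/\rho|\ge1$. For a tube $\tau$ put $A_\tau^2=\sum_{\xi\in\tau}|v_\xi|^2$.

Fix a tube, say with $j=1$. Write $x=(t,y)$ with $y\in[-1,1]^k$, so that $y(k)=x(n)$. Append a zero component to $\nu$. For $\xi\in\tau$ we have

$$\xi^\top x'=\rho\,(t+\nu^\top y/M)+\eta_\xi^\top y,\qquad\|\eta_\xi\|_\infty\le1.$$

Multiply $u(y(k))e^{i\eta_\xi^\top y}$ by a fixed smooth function that equals $1$ on $[-1,1]^k$ and is supported in $[-2,2]^k$. Expand the result in a Fourier series with period $2\pi M/|\rho|\in[2\pi,4\pi)$. Its derivatives of each order are bounded uniformly in $\xi$. Hence on $[-1,1]^k$

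$$u(y(k))e^{i\eta_\xi^\top y}=\sum_{\mu\in\mathbb Z^k}b_{\xi,\mu}\,e^{i\rho\mu^\top y/M},\qquad|b_{\xi,\mu}|\le c(1+\|\mu\|)^{-J},$$

where $J$ is any fixed exponent.

The contribution of the tube is therefore

$$\sum_\mu P_{\tau,\mu}\big(t+(\nu+\mu)^\top y/M\big),\qquad P_{\tau,\mu}(z)=\sum_{\xi\in\tau}v_\xi b_{\xi,\mu}e^{i\xi(1)z}.$$

The frequencies $\xi(1)$ are distinct and at most $M$ in modulus. So $P_{\tau,\mu}$ has root mean square at most $cA_\tau(1+\|\mu\|)^{-J}$, and its $(p+1)$-th derivative at most $M^{p+1}$ times that.

The vector $(1,(\nu+\mu)/M)$ has $1$-norm $R$ with $1\le R\le c(1+\|\mu\|)$. Divide the vector by $R$, and take $\gamma_{\tau,\mu}(z)=\operatorname{Re}P_{\tau,\mu}(Rz)$. Then

$$T(\gamma_{\tau,\mu})\le cM^{p+1}A_\tau(1+\|\mu\|)^{p+1-J}.\tag{5.2}$$

Discard all terms with $\|\mu\|>d^{1/(2k)}$. Since $\sum|v_\xi|\le cd^k$, this causes a uniform error of at most $cd^{-s}$ when $J$ is large. At most $cd^{k-1}\log(2d)\,d^{1/2}\le cd^k$ terms remain.

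For large $J$, the $\beta$-th powers of (5.2) are summable over $\mu$. For each $M$, Hölder's inequality and (5.1) give

$$\sum_\tau A_\tau^\beta\le cM^{(k-1)(1-\beta/2)-s\beta}.$$

Since $1-\beta/2=\beta(p+1)$, the stated bound follows. ∎

**Theorem 5.3** *Let $s>1$, $D\in\mathcal D^s(\Lambda)$ and $m\ge2$. If $s\ne(n-1)(p+1)$, then*

$$E_m(D,\sigma_p)\le c(n,s,\Lambda,p)\;m^{-\min\{s/(n-1),\,p+1\}}.$$

*If $s=(n-1)(p+1)$, this holds with an extra factor $(\log m)^{p+3/2}$. The bounds for $p=0$ hold for every sigmoidal activation.*

**Proof** Apply Lemma 5.2 to one product in Lemma 3.4. Write $T_i=T(\gamma_i)$, and let $Z$ be the upper bound given there for $\sum T_i^\beta$. Approximate the $\gamma_i$ independently by Lemma 5.1, with

$$q_i=1+\lfloor d^kT_i^\beta/Z\rfloor .$$

This uses at most $cd^k$ nodes. The errors are independent and centred. Since $2-2\beta(p+1)=\beta$, their sum has variance at most

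$$c\sum_iT_i^2q_i^{-2(p+1)}\le c\,d^{-2k(p+1)}Z^{2p+3}=c\big(d^{-k(p+1)}Z^{1/\beta}\big)^2$$

at every $x\in X$.

The quantity $Z^{1/\beta}$ is at most $cd^{k(p+1)-s}$, $c(\log d)^{p+3/2}$ or $c$, according as $s$ is less than, equal to or greater than $k(p+1)$. Add the deterministic error $cd^{-s}$, sum over the products, and take $d^k$ proportional to $m$. Lemma 3.4(2) gives the result for large $m$, and the constant can be increased to cover the rest.

When $p=0$, replace $H(t)$ by $\sigma(\lambda t)$ in the chosen realisation $F$. As $\lambda\to\infty$ the outputs converge to $F$ almost everywhere. Almost every point with $|F-g|<|g|$ is therefore eventually classified correctly, so (3.2) bounds the limiting error. ∎

For smooth activations the rate does not saturate. In fact one linear space serves for all regions at once.

**Theorem 5.4** *For each $m\ge1$ there is a space spanned by at most $m$ monomials, depending only on $m$ and $n$, whose positive domains approximate every $D\in\mathcal D^s(\Lambda)$, $s>1$, with error at most $c(n,s,\Lambda)\,m^{-s/(n-1)}$. The same bound holds for $E_m(D,\sigma)$ if $\sigma$ is infinitely differentiable and not a polynomial on some open interval.*

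**Proof** Let $\Gamma_d$ consist of those $\alpha\in\mathbb N_0^n$ for which there are $j$ and $l\ge0$ with

$$4^l\le d,\qquad\alpha(j)<2^l,\qquad\alpha(i)\le4^{-l}d\quad(i\ne j).$$

Then $|\Gamma_d|\le n\sum_l2^l(2\cdot4^{-l}d)^k\le cd^k$.

Take a product $uv$ from Lemma 3.4. Jackson's theorem gives polynomials $U_l$ of degree less than $2^l$ with $|u-U_l|\le c2^{-(2s+1)l}$. It also gives polynomials $V_l$ of degree at most $4^{-l}d$ with $|v-V_l|\le c(4^l/d)^s$. Put $U_{-1}=0$, and let $l_0$ be the largest admissible $l$. Then

$$uv-\sum_{l=0}^{l_0}(U_l-U_{l-1})V_l=(u-U_{l_0})v+\sum_{l=0}^{l_0}(U_l-U_{l-1})(v-V_l).$$

The right side is at most $cd^{-s}$ in modulus on $X$, and the polynomial on the left has exponents in $\Gamma_d$. Lemma 3.4(2) proves the first claim.

The second follows by Mhaskar's argument [16]. There is a point $b$ in the interval at which no derivative of $\sigma$ vanishes [19]. The $\alpha$-th derivative of $\sigma(w^\top x+b)$ in $w$, at $w=0$, is then a nonzero multiple of $x^\alpha$. It is the uniform limit of difference quotients that use the nodes $\sigma(\epsilon\omega^\top x+b)$ with $\omega\in\mathbb N_0^n$ and $\omega\le\alpha$. All these $\omega$ lie in $\Gamma_d$. So every polynomial in our space is a uniform limit of networks with $|\Gamma_d|$ nodes. ∎

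## 6 Lower Bounds

The first result is a standard counting argument. The treatment of the logistic function follows [4].

**Theorem 6.1** *Let $s\ge1$ and $\Lambda\ge\Lambda_0(n,s)$. For each family below, the worst error over $\mathcal D^s(\Lambda)$ of approximation by its positive domains is at least the stated quantity, times a positive constant independent of $m$ and $d$.*

1. *Any linear space of measurable functions of dimension $m$: $m^{-s/(n-1)}$.*
2. *All polynomials of degree at most $d$, where $d\ge1$: $d^{-s}$.*
3. *$\mathcal N_m(\sigma)$ with $\sigma$ logistic or $\sigma=\sigma_p$, or the $\sigma_p$ networks of any given architecture with bounded depth and $m$ weights: $(m\log2m)^{-s/(n-1)}$.*

**Proof** Let $k=n-1$. Fix $\varphi\in C_c^\infty((0,1)^k)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac14,\frac34]^k$. For $q\ge2$, let $\alpha$ range over the $J=q^k$ points of $\{0,\dots,q-1\}^k$. For $\omega\in\{0,1\}^J$ put

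$$D_\omega=\Big\{x\in X:x(n)\le q^{-s}\sum_\alpha\omega_\alpha\varphi(qx^{(n)}-\alpha)\Big\}.$$

These regions lie in $\mathcal D^s(\Lambda_0)$ for a suitable $\Lambda_0(n,s)$. Let $z$ be uniform in $[\frac1{4q},\frac3{4q}]^k\times(0,q^{-s})$. The grid point $z+(\alpha/q,0)$ lies in $D_\omega$ exactly when $\omega_\alpha=1$.

Suppose every $D_\omega$ has an approximant with error at most $2^{-k-3}q^{-s}$. On average over $z$, this approximant misclassifies at most $J/8$ grid points. It therefore misclassifies at most $J/4$ with probability at least $\frac12$. So one value of $z$ has this property for at least half of the $\omega$.

A Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ elements. Hence the family induces at least $\frac12e^{J/8}$ labellings of this grid. If its VC dimension on the grid is at most $N$, Sauer's lemma gives $J\le cN$.

In case 1 we may take $N=m$. In case 2 the grid lies in a hyperplane, so we may take $N=(d+1)^k$. For the $\sigma_p$ networks, the VC dimension is at most $cm\log2m$ by [3].

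A logistic node takes the values $c_i/(1+a_i\prod_lt_{il}^{\alpha(l)})$ on the grid, where $a_i,t_{il}>0$. After clearing denominators, each label is given by the sign of a polynomial of degree at most $kqm$ in $W=(n+1)m$ parameters. Warren's theorem [28] bounds the number of sign patterns of $J\ge W$ polynomials of degree $\Delta$ in $W$ variables by $(c\Delta J/W)^W$. Hence $J\le cm\log J$, which gives $J\le cm\log2m$.

In each case, take the least $q\ge2$ that violates the resulting bound on $J$. ∎

The saturation in Theorem 5.3 is also unavoidable for the ReLU, and for the threshold function when $n\ge3$.

**Theorem 6.2** *For $D=\{x\in X:x(2)\ge x(1)^2\}$ we have $E_m(D,\sigma_1)\ge cm^{-2}$. For $n\ge3$ and $D=\{x\in X:x(3)\ge x(1)^2+x(2)^2\}$ we have $E_m(D,H)\ge cm^{-1}$.*

**Proof** By fixing the other coordinates, it suffices to take $n=2$ and $n=3$ respectively.

For the first claim, divide $[0,\frac12]$ into $20m$ intervals $I$ of length $\ell=1/(40m)$. Consider the connected sets

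$$R_I=\{x:x(1)\in I,\ |x(2)-x(1)^2|\le\ell^2\}.$$

The set where a monic quadratic has modulus at most $\ell^2$ consists of at most two intervals, each shorter than $3\ell$. So a line meets at most $10$ of the $R_I$. A ReLU network with $m$ nodes is therefore affine on at least $10m$ of them.

Each $R_I$ is the image of $\{0\le u\le1,\ |v-u^2|\le1\}$ under an affine map of determinant $\ell^3$ that preserves the parabola. By compactness, every affine function misclassifies an area at least $c$ of this fixed set. The total error is at least $cm\ell^3$.

For the second claim, put $\eta=1/(4\pi m)$. Over each point of $[-\frac12,\frac12]^2$ take the vertical segment of length $2\eta$ centred on the paraboloid. A given node can be nonconstant on this segment only if $x(1)^2+x(2)^2$ is within $\eta$ of a certain affine function of $x(1),x(2)$. This happens on a disc or annulus of area at most $2\pi\eta$. The network is thus constant on the segments over a set of area at least $\frac12$, and it misclassifies half of each such segment. ∎

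Combining Corollary 4.4 with Theorems 5.3, 5.4, 6.1 and 6.2 gives the following.

**Corollary 6.3** *For $s\ge1$ and $\Lambda\ge\Lambda_0(n,s)$, the degree of approximation of $\mathcal D^s(\Lambda)$ by one hidden layer is exactly:*

| Activation | Degree of approximation |
|---|---|
| Logistic | $s/(n-1)$ |
| ReLU | $\min\{s/(n-1),\,2\}$ |
| Threshold, if $n\ge3$ or $s=1$ | $\min\{s/(n-1),\,1\}$ |

Polynomials of degree $d$ have $m\asymp d^n$ coefficients, so by Theorem 6.1 their exponent in terms of $m$ is at most $s/n$. For equal numbers of parameters, one hidden layer is therefore strictly better on $\mathcal D^1(\Lambda)$, whatever the sigmoid. With the logistic function it is strictly better for every $s$. For $s>1$, Theorem 5.4 shows that polynomials recover the difference if most monomials are omitted.

## 7 Concluding Remarks

In fixed dimension, a single hidden layer separates two sets with a number of nodes proportional to the size of a mesh adapted to them. For the classes $\mathcal D^s(\Lambda)$ it attains the exponent $s/(n-1)$ known for deep networks, up to the saturation of the activation. This gives a scale of conditions, with lower bounds, of the kind sought in [6].

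Our constants grow rapidly with $n$, and we have not bounded the weights. The results therefore concern the dependence on accuracy, and do not compare depths as the dimension grows.

Several questions remain. The upper bounds for networks differ from the counting bounds by a power of $\log m$, and we do not know whether the logarithm in Corollary 4.4(3) is needed. For threshold nodes in the plane and $s>1$, we have shown only that the degree of approximation is at least $1$. Finally, Section 5 requires a boundary without edges. For regions with smooth faces and curved edges we obtain the exponent $1/(n-1)$, and the best exponent for one layer of ReLU nodes is not determined.
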